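\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,caption}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\Ri}{R^{\mathrm{iid}}}
\newcommand{\OLP}{\mathrm{OPT_{LP}}}
\newcommand{\VC}{d_{\mathrm{VC}}}
\newcommand{\Rec}{\textnormal{\textsc{Rec}}}
\newcommand{\Sim}{\textnormal{\textsc{Sim}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random-Order Online Learning without Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
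In random-order online learning, a worst-case collection of losses is shuffled
before the learner sees it. Bernasconi et al.\ (2025) showed how to convert a
learner for i.i.d.\ losses into one for this model, at an additive cost of
$5\sqrt{T\log T}+d\log T$ for horizon $T$ and feedback delay $d$.

We give a simpler proof of this reduction. It uses no concentration inequality
and no union bound, only a relabeling of indices and a two-term recursion. The
additive cost drops to $d$, and the action set may be arbitrary. This proof
trains the stochastic learner differently, so we also give a short proof of the
original bound, with its constants, for the original algorithm. The same tools
shorten the reduction for learning with constraints and the proof that VC
classes are learnable in random order.
\end{abstract}

\section{Introduction}

The random-order model lets an adversary choose which losses occur, but not
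when. It includes i.i.d.\ inputs, and it is natural to ask whether it is really
harder than they are. \citet{B25} observed that a good stochastic algorithm can
fail in random order, because it can detect that no loss is ever repeated. They
also gave a remedy, called \textsc{Simulation}: in blocks of doubling length,
train the algorithm on resampled past losses, then imitate its training run.

Their main guarantee for this template \citep[Theorem~4.2]{B25} concerns
prediction with $k\le T$ actions and delay $d$. If a routine $\cA$ has regret at
most $\Ri_n(\cA)$ on i.i.d.\ inputs of length $n$, then the resulting algorithm
satisfies
\begin{equation}\label{eq:source}
R_T(\Sim\text{-}\cA)\le 5\sqrt{T\log T}+d\log T+\sum_{i=0}^{\log T}\Ri_{2^i}(\cA).
\end{equation}
Their proof, the only one we know of, compares the gap of each action on the
past, on the next block, and on the whole input. It applies Hoeffding's
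inequality for sampling without replacement and a union bound, and then
separates a clean event from its complement. We show that a reduction with this
guarantee needs none of these steps.

\subsection{Our Results}

\paragraph{Prediction with Delayed Feedback}
Theorem~\ref{thm:main} gives a black-box reduction $\Rec$ with
\[
R_T(\Rec\text{-}\cA)\le d+\sum_{i=0}^{\lceil\log T\rceil}\Ri_{2^i}(\cA).
\]
The sum is that of \eqref{eq:source}, with $\log T$ rounded up as in the
pseudocode of \citet{B25}. The term $5\sqrt{T\log T}$ is gone, the delay is paid
only once, and there is no restriction on the actions. Since \eqref{eq:source}
can also be read as a statement about one particular algorithm,
Theorem~\ref{thm:original} proves it for $\Sim\text{-}\cA$ itself, with either
rounding. The two proofs are independent, and neither relies on a cited result.

\paragraph{Online Learning with Constraints}
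Theorem~\ref{thm:constraints} replaces the second reduction of
\citet[Theorem~4.5]{B25} by a single run of $\cA$. It needs no blocks and no
comparison of linear programs, and it removes their additive
$\widetilde O(1/\rho^2)$ term, where $\rho$ is the budget per round. This is a
high-probability statement, and its proof does use concentration.

\paragraph{Online Classification}
As Theorem~\ref{thm:main} allows infinitely many actions, the random-order
learnability of VC classes, which had a separate proof in
\citet[Section~5]{B25}, becomes a special case (Corollary~\ref{cor:vc}).

\paragraph{Discussion}
For any full-feedback problem with bounded losses in which the learner competes
with its own action set, sublinear i.i.d.\ regret now implies sublinear
random-order regret, even if uniform convergence fails. We do not revisit the
result of \citet{B25} on bandits with switching costs, which is a direct
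analysis of a specific algorithm.

\subsection{Our Techniques}

\paragraph{Sampling from a Distribution that Includes the Future}
The first $s$ of $n$ shuffled losses suffice to generate $s$ exactly i.i.d.\
draws from \emph{all $n$} of them. This is folklore; an online version appears
in \citet[Lemma~D.1]{Choo24}. We train $\cA$ on these draws and stop it at a
random time, as in the usual online-to-batch conversion
\citep[cf.][]{CCG04}. The result is an action, known at time $s$, that is nearly
optimal for the total loss up to time $n$.

\paragraph{Canceling the Past}
This action might overfit the first $s$ losses. However, it cannot do better on
them than the best action for that prefix, and the latter is exactly the
benchmark of the same problem with horizon $s$. If we handle the prefix
recursively, the benchmark cancels, so past and future never have to be
compared. This is the cancellation in the be-the-leader lemma \citep{KV05}. Our
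contribution is to combine it with exact resampling, which makes an approximate
leader available in advance, and to use the random stopping time as the point
of recursion.

\subsection{Further Related Work}

\paragraph{Sampling without Replacement}
\citet{AD15} control the drift of the mean of the unseen items, and
\citet{Shamir16} bounds the cost of random order by differences between prefix
and suffix averages. Appendix~\ref{app:conc} follows the first idea.
Section~\ref{sec:original} is close to the second, and uses the swapping
argument of \citet{VC71} with the exponential-moment calculation of
\citet{Massart00}.

\paragraph{Learning without Uniform Convergence}
\citet{SSSS10} study general i.i.d.\ learnability by running a learner on a
small sample from the empirical distribution of a larger one. This is a
precursor of our training step. In random order, \citet{DY23} and \citet{SY26}
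obtain regret bounds from offline algorithms of low average sensitivity. Our
reduction assumes no stability.

\section{Model}

Let $\cK$ be a set of actions and $\cL$ a family of functions $\cK\to[0,1]$. The
setting of \eqref{eq:source} is $\cK=[k]$ and $\cL=[0,1]^k$. An instance is a
multiset of $T$ members of $\cL$, revealed in a uniformly random order
$\ell_1,\dots,\ell_T$. The learner knows $T$. We write
\[
L_n=\sum_{t\le n}\ell_t,\qquad L_n^\star=\inf_{a\in\cK}L_n(a),
\]
so that $L_0=0$ and $L_T$ does not depend on the order. The simplex over $[k]$
is $\Delta_k$, and $\log$ has base $2$.

\subsection{Prediction with Delayed Feedback}

With delay $d\ge0$, the action $a_t\in\cK$ is a function of
$\ell_1,\dots,\ell_{t-d-1}$ and of private coins. The regret $R_T$ of a learner
is the supremum over instances of $\E\sum_{t\le T}\ell_t(a_t)-L_T^\star$.

A stochastic routine $\cA$ receives i.i.d.\ losses from $\cL$, with mean
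$\mu(a)=\E\,\ell(a)$, and chooses its $t$-th action $b_t\in\cK$ from the first
$t-1$ of them. Its regret $\Ri_n=\Ri_n(\cA)$ is the supremum over distributions
of
\begin{equation}\label{eq:iid}
\sum_{t=1}^n\E\Big[\mu(b_t)-\inf_a\mu(a)\Big].
\end{equation}
The summands are nonnegative, so $\Ri_n$ is nondecreasing in $n$.\footnote{The
routine may also be tuned to its horizon. We use monotonicity only once, in the
form $\Ri_n\le\Ri_{2n}$. If this fails for a tuned routine, we restore it by
using the first half of the longer run in place of the shorter run.}

\subsection{Online Learning with Constraints}

Here each of the $T$ shuffled items consists of a reward vector $r\in[0,1]^k$
and cost vectors $c_1,\dots,c_m\in[0,1]^k$. In round $t$ the learner picks a
point of $\Delta_k$ and then sees the item $(r_t,c_{1,t},\dots,c_{m,t})$. Its
reward and costs are the corresponding inner products. Each resource has budget
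$\rho T$, where $0<\rho\le1$, and play ends if one is depleted. A known action
$\varnothing$ has zero cost. With bars denoting averages over the instance, let
\[
\OLP=\max\{\ip{\bar r}{x}:x\in\Delta_k,\ \ip{\bar c_j}{x}\le\rho\text{ for all }j\}.
\]
The regret is $T\cdot\OLP$ minus the reward collected.

Our assumption on the stochastic routine is that of \citet{B25}. It switches to
$\varnothing$ once it exceeds a budget, so it spends at most $\rho T+1$ of each
resource. On $T$ i.i.d.\ items with means $\bar r,\bar c_j$, its outputs $x_t$
satisfy, with probability at least $1-\delta$,
\begin{equation}\label{eq:iid-constraints}
T\cdot\OLP-\sum_{t=1}^T\ip{\bar r}{x_t}\le R_T^{\mathrm{iid},\delta}(\cA,\rho).
\end{equation}

\section{Exact I.I.D.\ Samples from a Random Order}

Draw $J_1,\dots,J_s$ independently and uniformly from $[n]$, and rename the
distinct values $1,2,3,\dots$ in order of first appearance. For example,
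$(7,3,7,9)$ becomes $(1,2,1,3)$. We call the result $K_1,\dots,K_s$ an
\emph{$n$-pattern} of length $s$. By construction, $K_j\le j$.

\begin{lemma}[folklore]\label{lem:pattern}
Let $z_1,\dots,z_n$ be a fixed multiset in uniformly random order, and let
$K_1,\dots,K_s$ be an independent $n$-pattern. Then $z_{K_1},\dots,z_{K_s}$ are
i.i.d.\ uniform draws from the multiset.
\end{lemma}

\begin{proof}
Condition on $J_1,\dots,J_s$. The renaming extends to a permutation $\sigma$ of
$[n]$, and $z_{\sigma(1)},\dots,z_{\sigma(n)}$ is again in uniformly random
order. Hence $(z_{K_j})_j=(z_{\sigma(J_j)})_j$ has the same law as
$(z_{J_j})_j$. Once the conditioning is removed, the latter sequence is i.i.d.\
uniform.
\end{proof}

\section{A General Reduction: Recursive Simulation}

The procedure $\Rec(n)$ below plays rounds $1,\dots,n$ without delay, and
$\Rec(0)$ does nothing. Each call uses fresh coins. The recursion ends because
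$s<n$. Line~3 reads only losses that have already been revealed, because
$K_j\le s$.

\begin{algorithm}[H]
\caption*{$\Rec(n)$, for $2^i\le n<2^{i+1}$}
\begin{algorithmic}[1]
\STATE Draw $s$ uniformly from $\{0,\dots,2^i-1\}$, and draw an $n$-pattern $K_1,\dots,K_s$
\STATE Play rounds $1,\dots,s$ by calling $\Rec(s)$
\STATE Start $\cA$ with horizon $2^i$, feed it $\ell_{K_1},\dots,\ell_{K_s}$, and let $b$ be its next action
\STATE Play $b$ in all of the rounds $s+1,\dots,n$
\end{algorithmic}
\end{algorithm}

\subsection{Prediction with Delayed Feedback}

Let $a_1,\dots,a_T$ be the actions of $\Rec(T)$. Under delay $d$, the algorithm
$\Rec\text{-}\cA$ acts arbitrarily for $d$ rounds and then plays $a_t$ in round
$t+d$, by which time $\ell_1,\dots,\ell_{t-1}$ have arrived.

\begin{theorem}\label{thm:main}
For every action set, loss family, stochastic routine $\cA$ and delay $d$,
\[
R_T(\Rec\text{-}\cA)\le d+\sum_{i=0}^{\lceil\log T\rceil}\Ri_{2^i}(\cA).
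\]
\end{theorem}

\begin{proof}
Let $F(n)$ be the worst-case regret of $\Rec(n)$ on instances of size $n$, and
let $M_i$ be the average of $F(0),\dots,F(2^i-1)$. In particular $M_0=F(0)=0$.

Fix an instance of size $n$, where $2^i\le n<2^{i+1}$, so that $L_n$ is a fixed
function. Given $s$, Lemma~\ref{lem:pattern} says that $b$ is distributed as
action number $s+1$ of $\cA$ on an i.i.d.\ input with mean $L_n/n$. Averaging
over $s$ and using \eqref{eq:iid},
\begin{equation}\label{eq:leader}
\E\,L_n(b)-L_n^\star\le\frac{n}{2^i}\,\Ri_{2^i}.
\end{equation}
Given $s$ and the multiset of the first $s$ losses, these losses are in
uniformly random order. So the expected loss in line~2 is at most
$\E[L_s^\star+F(s)]=\E L_s^\star+M_i$. The loss in line~4 is
$L_n(b)-L_s(b)\le L_n(b)-L_s^\star$. When we add the two, $\E L_s^\star$
cancels, and \eqref{eq:leader} gives
\begin{equation}\label{eq:rec}
F(n)\le M_i+\frac{n}{2^i}\,\Ri_{2^i}.
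\end{equation}
Since $n/2^i<2$, it follows that
$M_{i+1}\le\frac12M_i+\frac12(M_i+2\Ri_{2^i})=M_i+\Ri_{2^i}$. Applying
\eqref{eq:rec} once more, with $I=\lfloor\log T\rfloor$,
\[
F(T)\le\sum_{i<I}\Ri_{2^i}+\frac{T}{2^I}\,\Ri_{2^I}
\le\sum_{i=0}^{\lceil\log T\rceil}\Ri_{2^i}.
\]
The last step is an equality if $T=2^I$, and otherwise uses
$2\Ri_{2^I}\le\Ri_{2^I}+\Ri_{2^{I+1}}$.

It remains to account for the delay. For $t\le T-d$, exchanging $\ell_t$ and
$\ell_{t+d}$ changes neither $a_t$ nor the law of the input, so
$\E\,\ell_{t+d}(a_t)=\E\,\ell_t(a_t)$. As losses lie in $[0,1]$, the expected
loss of $\Rec\text{-}\cA$ exceeds that of $\Rec(T)$ by at most $d$.
\end{proof}

With $k$ actions, exponential weights has $\Ri_n\le\sqrt{(n\ln k)/2}$
\citep[Theorem~2.2]{CL06}. Summing the geometric series sharpens
\citet[Corollary~4.4]{B25}.

\begin{corollary}
Prediction with $k$ actions and delay $d$ admits random-order regret
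$d+O(\sqrt{T\log k})$.
\end{corollary}

\subsection{The Original \textsc{Simulation} Algorithm}\label{sec:original}

We now prove \eqref{eq:source} for $\Sim\text{-}\cA$. Its blocks are
$B_i=\{2^i+id+1,\dots,2^{i+1}+id\}\cap[T]$ for $i\ge0$, and it acts arbitrarily
outside them. Before a nonempty block $B_i$, it runs $\cA$ on $2^i$ i.i.d.\
draws from the losses of the rounds $P_i=\{1\}\cup B_0\cup\dots\cup B_{i-1}$.
Throughout $B_i$ it samples its actions from the action frequencies of that
run.\footnote{The delayed-feedback pseudocode of \citet{B25} uses round $1$ both
for initialization and as block $0$. We index the blocks as in their general
template, so that $|P_i|=2^i$, as their analysis assumes. Block $0$ needs no
feedback, because the first action of $\cA$ precedes its first sample.}

\begin{theorem}\label{thm:original}
With $k$ actions and delay $d$,
\[
R_T(\Sim\text{-}\cA)\le1+4\sqrt{T\ln k}+d\log T
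+\sum_{i=0}^{\lfloor\log T\rfloor}\Ri_{2^i}(\cA).
\]
In particular, \eqref{eq:source} holds for $T\ge2$ and $k\le T$.
\end{theorem}

\begin{proof}
Write $L_S=\sum_{t\in S}\ell_t$, and let $a^\star$ minimize $L_T$. Fix a block
$B=B_i$ of size $q=q_i\ge1$, with frequency vector $x$, and fix any
$Q\subseteq P_i$ of size $q$. Training ignores the order of the losses within
$P_i$. By this symmetry and \eqref{eq:iid},
\[
\E\ip{x}{L_Q}=\frac q{2^i}\,\E\ip{x}{L_{P_i}}
\le\frac q{2^i}\big(\E L_{P_i}(a^\star)+\Ri_{2^i}\big)
\le\frac qT L_T^\star+\Ri_{2^i}.
\]
The expected loss $\E\ip{x}{L_B}$ of the block exceeds this by at most
$\E\max_aZ(a)$, where $Z=L_B-L_Q$. Pair the rounds of $B$ with those of $Q$, and
swap each pair independently with probability $1/2$. This preserves the law of
the input and gives independent random signs to the $q$ differences in $Z(a)$,
each of which lies in $[-1,1]$. Thus
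$\E e^{\lambda Z(a)}\le(\cosh\lambda)^q\le e^{q\lambda^2/2}$, and Jensen's
inequality gives
\[
\E\max_aZ(a)\le\inf_{\lambda>0}\frac1\lambda\ln\big(ke^{q\lambda^2/2}\big)
=\sqrt{2q\ln k}.
\]
Now sum over the blocks. If $B_I$ is the last nonempty one, then $2^I+q_I\le T$,
so by Cauchy--Schwarz
$\sum_i\sqrt{q_i}\le(1+\sqrt2)\,2^{I/2}+\sqrt{q_I}\le\sqrt{8T}$. The gap after
$B_i$ meets $[T]$ only if $2^{i+1}<T$, so at most $1+d\log T$ rounds lie outside
the blocks. Each of them costs at most $1$.
\end{proof}

\subsection{Online Learning with Constraints}

Lemma~\ref{lem:pattern} with $n=T$ lets $\cA$ face the true benchmark $\OLP$
from the first round. Draw a $T$-pattern $K_1,\dots,K_T$ and run one copy of
$\cA$, with budget $\rho T$ and failure probability $\delta/2$. After round $t$,
feed it the item of round $K_t\le t$. When it proposes $x_t$, play
$(1-\eta)x_t+\eta\varnothing$, where
\[
\eta=\min\Big\{1,\frac{2\Gamma+2}{\rho T}\Big\},\qquad
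\Gamma=C\sqrt{T\ln\frac{ek(4m+2)}{\delta}},
\]
and $C$ is the absolute constant of Lemma~\ref{lem:predictable}.

\begin{theorem}\label{thm:constraints}
With probability at least $1-\delta$, this algorithm depletes no resource and
has regret at most
\[
R_T^{\mathrm{iid},\delta/2}(\cA,\rho)
+O\Big(\frac1\rho\sqrt{T\log(2mk/\delta)}\Big).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pattern}, the simulated items are i.i.d.\ with means
$\bar r,\bar c_j$, so \eqref{eq:iid-constraints} holds with failure probability
$\delta/2$. Given all the coins, including the pattern, $x_t$ is determined by
the first $t-1$ real items. Given only the coins of $\cA$, it is determined by
the first $t-1$ simulated items. Lemma~\ref{lem:predictable} therefore applies
to the real rewards, the $m$ real costs and the $m$ simulated costs. Except with
probability $\delta/2$, all $2m+1$ deviations are at most $\Gamma$.

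Assume both events. For each resource $j$, comparing the real cost with the mean
cost, and the mean cost with the simulated cost, gives
$\sum_t\ip{c_{j,t}}{x_t}\le\rho T+1+2\Gamma$. After scaling by $1-\eta$, the
amount spent is zero or at most $\rho T-1$. So play lasts all $T$ rounds, and
the reward is at least
\[
\sum_t\ip{r_t}{x_t}-\eta T\ \ge\
T\cdot\OLP-R_T^{\mathrm{iid},\delta/2}(\cA,\rho)-\Gamma-\frac{2\Gamma+2}{\rho}.
\qedhere
\]
\end{proof}

\section{Classification in Random Order}

Let $\cH$ be a class of binary classifiers of VC dimension $\VC\ge1$. Take
$\cK=\cH$, and let a labeled example $(x,y)$ act as the loss function
$h\mapsto\ell(h(x),y)\in[0,1]$. We use the classical fact that an empirical risk
minimizer on $t$ i.i.d.\ examples has expected excess risk $O(\sqrt{\VC/t})$
\citep[Section~3]{BBL05}.\footnote{This is stated there for the zero-one loss.
The contraction principle in the same section extends it to our losses, since
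$\ell(h(x),y)$ is an affine function of $h(x)\in\{0,1\}$ with slope in
$[-1,1]$.}

\begin{corollary}\label{cor:vc}
There is a learner that predicts with members of $\cH$ and has random-order
regret $d+O(\sqrt{\VC T})$ under delay $d$.
\end{corollary}

\begin{proof}
Let $\cA$ play an empirical risk minimizer in each round. Summing the excess
risks gives $\Ri_n(\cA)=O(\sqrt{\VC n})$. Apply Theorem~\ref{thm:main}.
\end{proof}

\citet[Theorem~5.3]{B25} obtain $O(\sqrt{\VC T\log(T/\VC)})$ for a different
learner, namely empirical risk minimization on the real sequence. The point here
is the derivation, not the rate, which \citet{LS26} also reach by chaining in a
related preview model.

\section{Conclusion and Further Directions}

With full feedback, exchangeability alone transfers regret bounds from i.i.d.\
to random-order inputs. The proof of Theorem~\ref{thm:main} depends on two
features of the model. Replaying an old loss requires knowing it at every
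action, which excludes bandit feedback. The inequality $L_s(b)\ge L_s^\star$
requires $b$ to belong to the comparison class, which excludes improper
learners. We leave open whether either requirement can be removed.

\appendix
\section{Concentration for Predictable Strategies}\label{app:conc}

This lemma is needed only for Theorem~\ref{thm:constraints}. Call $X$
\emph{$v$-subgaussian} if $\mathbb P(|X|>\lambda)\le2e^{-\lambda^2/(2v)}$ for all
$\lambda>0$. Integrating the tail gives $\|X\|_{L^p}=O(\sqrt{pv})$ for $p\ge1$.
We use two classical examples. A sum of $T$ martingale differences in $[-1,1]$
is $T$-subgaussian \citep{Azuma67}. The centered average of $j$ draws without
replacement from a population in $[0,1]$ is $(1/j)$-subgaussian
\citep{Hoeffding63}.

\begin{lemma}\label{lem:predictable}
Let $z_1,\dots,z_T$ be drawn uniformly, with or without replacement, from a
multiset of $T$ vectors in $[0,1]^k$ with mean $\bar z$. Suppose they are
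adapted to a filtration $(\cF_t)$, and that given $\cF_{t-1}$ the draw $z_t$ is
uniform among the available vectors. Let $x_t\in\Delta_k$ be
$\cF_{t-1}$-measurable. Then, for an absolute constant $C$, with probability at
least $1-\delta$,
\[
\Big|\sum_{t=1}^T\ip{x_t}{z_t-\bar z}\Big|\le C\sqrt{T\ln(ek/\delta)}.
\]
\end{lemma}

\begin{proof}
Call the left side $S$, and set $p=\ln(ek/\delta)$ and
$u_t=\E[z_t\mid\cF_{t-1}]$. Then
\[
S\le\Big|\sum_t\ip{x_t}{z_t-u_t}\Big|+\sum_t\max_a|u_t(a)-\bar z(a)|.
\]
The first term has $L^p$ norm $O(\sqrt{pT})$. With replacement, the second term
is zero. Without replacement, $u_t$ is the average of $z_t,\dots,z_T$, so each
coordinate of $u_t-\bar z$ has $L^p$ norm $O(\sqrt{p/(T-t+1)})$. The maximum
over $a$ costs a factor of at most $k^{1/p}\le e$. The triangle inequality gives
$\|S\|_{L^p}=O(\sqrt{pT})$, and Markov's inequality gives
$\mathbb P(S>e\|S\|_{L^p})\le e^{-p}\le\delta$.
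\end{proof}

\end{document}
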